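# Deterministic Pauli-Path Simulation at Nearly the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Pauli-path simulators either truncate paths or sample them. Sampling takes polynomial time when the branching complexity $\kappa$ is polynomial, whereas the known worst-case guarantee for truncation is quasi-polynomial. We show that this advantage comes from reweighting and does not require randomness. For any circuit of Clifford gates, $L$ Pauli rotations and local Pauli noise, we deterministically construct a sum of $(L\xi/\epsilon)^{2+o(1)}$ Pauli strings that approximates an evolved Pauli observable, or any of its partial derivatives, to error $\epsilon$ in operator norm. Here $\xi\le\kappa$ always, and $\xi^2\le\kappa^{1+o(1)}$ as the individual angles approach Clifford values. Values and gradients follow for every input state whose Pauli expectations are available. Truncation without reweighting can need superpolynomially many strings for the same guarantee, even when $\kappa\le e^2$. The main tool is an explicit, dimension-independent quadrature rule for products of operator averages. For products of polylogarithmic length in the inverse error, its size is optimal up to a subpolynomial factor.

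## 1 Introduction

Propagating an observable in the Pauli basis is now a standard way to simulate and train quantum circuits classically [1]. Every non-Clifford rotation may split a Pauli string in two, so a simulator must decide which of the exponentially many resulting paths to evaluate.

Deterministic simulators truncate: they keep some paths with their original coefficients and delete the others. Truncation has strong guarantees for random circuits [2], but its worst-case guarantees are weak even close to a Clifford circuit [3, 4]. When all $L$ angles are $O(1/L)$, the bound of Lerch et al. is $L^{O(\log(1/\epsilon))}$ [4, Theorem 2]. Randomized simulators sample paths and reweight them, which takes polynomial time in the same regime [5, 6, 7, 8, 9].

Zhang et al. [10] brought this contrast to quantum optimization. They showed that a truncation with accurate values can have inaccurate gradients. Their stochastic Pauli-path simulator (SPPS) avoids the problem with $\mathrm{poly}(L)\,\kappa/\epsilon^2$ samples, where $\kappa=\prod_j(1+|\sin2\theta_j|)$.

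SPPS departs from truncation in two ways, since its paths are both random and reweighted. We ask whether reweighting alone suffices, and at what cost. It does, and at small angles it loses only $o(1)$ in the exponents of $\kappa$ and $1/\epsilon$. The resulting deterministic Pauli-path simulator (DPPS) computes a list of paths and signed weights from the angle magnitudes and the target error alone. The list is accurate for all generators, Clifford gates, Pauli noise channels and input states simultaneously.

The closest earlier techniques come from pseudorandomness for permutation branching programs of unbounded width [11]. We use the expander generator of [12, 13] and error reduction by Richardson iteration [14, 15, 16]. For these programs, weighted generators [16, 17] have reached a seed length whose leading dependence on the error $\delta$ is $O(\log(1/\delta))$ [18]. That corresponds to a list of size $\delta^{-O(1)}$, and matching Monte Carlo requires the exponent $2$. We obtain it by applying Smolyak's sparse-grid principle [19] to a sequence of Ramanujan graphs. A related telescoping of samplers appears in [20]. The new ingredients are the rule with this optimal exponent and a reduction of long circuits to short products that preserves it.

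## 2 Method

Let $\mathcal C$ be a circuit made of Clifford gates, Pauli noise channels on $O(1)$ qubits each, and rotations $R_j(\theta_j)=e^{-i\theta_jP_j/2}$ for $j=1,\dots,L$. The $P_j$ are arbitrary Pauli strings, and $|\mathcal C|$ denotes the length of the circuit's description. For a Pauli observable $O$, let $O(\theta)$ be its Heisenberg evolution and let $f(\theta)=\mathrm{Tr}[\rho\,O(\theta)]$. Sums of Pauli observables are treated by linearity. Running times count arithmetic operations, and $\|\cdot\|$ is the operator norm.

Write $\theta_j$ as a multiple of $\pi/2$ plus an offset $\varphi_j\in[-\pi/4,\pi/4]$. Define
$$\xi(\theta)=\prod_{j=1}^L\bigl(1+|\sin\varphi_j|\bigr),\qquad \varphi_*=\max_j|\varphi_j| .$$
Appendix C shows that
$$\xi^2\le\kappa^{\min\{2,\;1+3\varphi_*\}}. \tag{1}$$
Throughout, $X^{2+o(1)}$ abbreviates $X^2\exp\bigl(O(\sqrt{\log X}\,\log\log X)\bigr)$ with absolute constants. A *truncation* of $O(\theta)$ is the sum of any subset of its Pauli paths, with unchanged coefficients.

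**Theorem 1 (Cost of truncation and guarantee of DPPS).**

*(a) For every $L$ there is a noiseless circuit with $\kappa\le e^2$ such that every truncation with operator-norm error at most $1/L$ contains $L^{\Omega(\log L/\log\log L)}$ distinct Pauli strings.*

*(b) For every circuit as above, every $\theta$ and every $\epsilon\in(0,1/2]$, a deterministic algorithm outputs a real combination $\widehat O$ of at most*
$$N=(L\xi/\epsilon)^{2+o(1)}$$
*Pauli strings with $\|\widehat O-O(\theta)\|\le\epsilon$. It runs in time $N\,\mathrm{poly}(|\mathcal C|)$. The same holds for each $\partial_jO(\theta)$.*

Suppose that the values $\mathrm{Tr}[\rho P]$ are efficiently computable, as they are for product states and for matrix product states of polynomial bond dimension. Then $f$ and $\nabla f$ can be computed deterministically in time $\mathrm{poly}(|\mathcal C|,\kappa,1/\epsilon)$. For angles of size $O(1/L)$, the number of strings falls from the $L^{O(\log(1/\epsilon))}$ of [4] to $(L/\epsilon)^{2+o(1)}$.

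Part (b) rests on a statement with no circuit in it. A *rule* of length $k$ over a finite alphabet $\Sigma$ is a list of words $x\in\Sigma^k$ with real weights $w_x$. Its *size* is the length of the list. It has *error* $\delta$ if
$$\Bigl\|\sum_x w_x\,A_1(x_1)\cdots A_k(x_k)-\bar A_1\cdots\bar A_k\Bigr\|\le\delta,\qquad \bar A_i=\frac1{|\Sigma|}\sum_{a\in\Sigma}A_i(a),$$
for all contractions $A_i(a)$ on all finite-dimensional Hilbert spaces. A contraction is an operator of norm at most one.

**Theorem 2 (Quadrature for operator products).** *Let $k\ge2$, $|\Sigma|=m$, $\delta\in(0,1/2]$ and $\Lambda=\log_2(k/\delta)$. There is a rule with error $\delta$ and size at most*
$$\frac m{\delta^2}\,\exp\Bigl(O\bigl(\sqrt\Lambda\,\log(k\Lambda)+\log^2k\bigr)\Bigr).$$
*It can be constructed deterministically within the same time bound, up to a factor $\mathrm{polylog}(m)$. Conversely, if $\delta\le1/8$, every rule with error $\delta$ has size at least $\min\{m^k/16,\ m/(256\delta^2)\}$.*

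For $k\le\mathrm{polylog}(1/\delta)$, the optimal size is therefore $\min\{m^k,m/\delta^2\}$ up to a factor $\delta^{-o(1)}$. Theorem 2 cannot be applied gate by gate, because $k=L$ would make its overhead quasi-polynomial. The next result replaces the number of gates by the expected number of jumps along a path.

**Theorem 3 (Quadrature for paths).** *Let $p\in[0,1/2]^L$, $s=\sum_jp_j$, $\delta\in(0,1/2]$ and $\Lambda=s+\log_2(2L/\delta)$. From $p$ and $\delta$ one can deterministically construct at most*
$$N=(L/\delta)^2\exp\bigl(O(\sqrt\Lambda\log\Lambda)\bigr)$$
*paths $\omega\in\{0,1\}^L$ and real weights $w_\omega$, in time $N\,\mathrm{poly}(L)$, such that for all contractions $V_{j,0},V_{j,1}$,*
$$\Bigl\|\sum_\omega w_\omega V_{1,\omega_1}\cdots V_{L,\omega_L}-\prod_{j=1}^L\bigl((1-p_j)V_{j,0}+p_jV_{j,1}\bigr)\Bigr\|\le\delta .$$

DPPS applies Theorem 3 to $U^\dagger OU$, treating the two copies of each rotation as separate factors. It builds the list in three steps.

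First, it describes a path by the waiting times between its jumps. A clock register turns the circuit into a product of $O(s+\log(1/\delta))$ averages. The clock enlarges the Hilbert space, which does not affect the rule.

Second, it approximates all subproducts coarsely and corrects them by Richardson iteration. This leaves a small signed sum of products, each with $O(\sqrt\Lambda)$ factors.

Third, it links consecutive factors by expander graphs. A correction of norm $2^{-r}$ at one link multiplies the number of words by $O(4^r)$. Norms and costs both multiply across links. Hence keeping all corrections of total level at most $R$ gives error about $2^{-R}$ at cost about $4^R$, which is the Monte Carlo rate.

The proofs are in Appendices A–C.

## 3 Consequences for quantum optimization

The results of this section are proved in Appendix D. Because Theorem 3 holds for all contractions, one list serves a whole region of parameter space, and the list can be differentiated.

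**Corollary 1 (A fixed surrogate with accurate gradients).** *Let $\theta^0\in(\frac\pi2\mathbb Z)^L$, $r\in[0,1]^L$ and $\epsilon\in(0,1/2]$. One can deterministically construct a surrogate $\hat f$ with $(L^2e^{\|r\|_1}/\epsilon)^{2+o(1)}$ terms, each a weighted trigonometric monomial times one value $\mathrm{Tr}[\rho P]$, such that*
$$|\hat f(\theta)-f(\theta)|\le\epsilon,\qquad\|\nabla\hat f(\theta)-\nabla f(\theta)\|_\infty\le\epsilon$$
*for every $\rho$ and every $\theta$ with $|\theta_j-\theta^0_j|\le r_j$ for all $j$.*

This surrogate is free of the gap between value accuracy and gradient accuracy found in [10]. The convergence guarantee of SPPS also has a deterministic counterpart.

**Corollary 2 (Deterministic training).** *Suppose the values $\mathrm{Tr}[\rho P]$ are efficiently computable. Gradient descent driven by DPPS finds $\theta$ with $\|\nabla f(\theta)\|_2\le\epsilon$ in $O(L/\epsilon^2)$ steps. Its running time is polynomial in $|\mathcal C|$, $1/\epsilon$ and the largest value of $\kappa$ at its iterates.*

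Theorem 3 is not tied to the Pauli basis. Bravyi et al. [8] approximate the output state of a circuit by a random sum of $O(\xi_c/\epsilon^2)$ stabilizer states, where
$$\xi_c=\prod_j\Bigl(\cos\tfrac{\varphi_j}2+(\sqrt2-1)\bigl|\sin\tfrac{\varphi_j}2\bigr|\Bigr)^2 .$$
The same exponents can be reached explicitly and in operator norm.

**Corollary 3 (Explicit sums over Cliffords).** *For a noiseless circuit with unitary $U$ and $\epsilon\in(0,1/2]$, one can deterministically construct a combination of $(L\sqrt{\xi_c}/\epsilon)^{2+o(1)}$ Clifford unitaries within $\epsilon$ of $U$.*

One special case needs no quadrature. An elementary thresholding argument, of the kind used for local PageRank [21], handles it at lower cost.

**Proposition 1.** *For a noiseless circuit and a pure stabilizer input, $f(\theta)$ and each $\partial_jf(\theta)$ can be computed deterministically to error $\epsilon$ in time $\mathrm{poly}(|\mathcal C|)\,\xi/\epsilon$.*

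This argument controls a single matrix entry, so it does not give the operator-norm guarantees above.

**Scope.** The bounds are asymptotic, and we report no experiments. The parameter $\xi$, like $\kappa$, is a product over all rotations, although those outside the light cone of $O$ may be deleted first. Sampling can outperform its $\kappa$ bound when every path anticommutes with only a small share of the gates. Derandomizing that finer guarantee is left open.

## Appendix A: Proof of Theorem 2

### A.1 Expanders and links

Call $M$ *admissible* if $M=q+1$ for a prime $q\equiv1\pmod4$. Consecutive such primes have bounded ratio, so every interval $[x,Cx]$ with $x\ge1$ contains an admissible number. Here and below, $C$ denotes absolute constants. Let $J$ be the $M\times M$ matrix with all entries $1/M$.

**Lemma 1.** *For admissible $M$ and $\lambda\in(0,1]$, there is an average $W$ of at most $C/\lambda^2$ permutation matrices of order $M$ with $\|W-J\|\le\lambda$. It is constructible in time $\tilde O(M/\lambda^2)$.*

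*Proof.* Choose a prime $p\equiv1\pmod 4$ in $[4/\lambda^2,C/\lambda^2]$. If $p\ge q$, take $W=J$, the average of $M\le p+1$ cyclic shifts.

Otherwise we use the theorem of Lubotzky, Phillips and Sarnak [22]. It gives a symmetric set of $p+1$ elements of $\mathrm{PGL}_2(\mathbb F_q)$ that generates $\mathrm{PSL}_2(\mathbb F_q)$ or $\mathrm{PGL}_2(\mathbb F_q)$. The eigenvalues of its Cayley graph have modulus at most $2\sqrt p$, except on functions invariant under $\mathrm{PSL}_2(\mathbb F_q)$.

Let $W$ average the action of these elements on the $q+1$ points of the projective line. Since $\mathrm{PSL}_2(\mathbb F_q)$ acts transitively, no nonzero function of mean zero is invariant. Hence $\|W-J\|\le2\sqrt p/(p+1)\le\lambda$.

The generators are read off from the representations of $p$ as a sum of four squares. These can be listed in time $\tilde O(p)$ by tabulating sums of two squares. ∎

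Given contractions $A_i(a)$ with $a\in[M]$, and $M\times M$ matrices $Z_1,\dots,Z_{k-1}$, define
$$\Phi(Z_1,\dots,Z_{k-1})=\frac1M\sum_{x\in[M]^k}\ \prod_{i<k}Z_i(x_i,x_{i+1})\;A_1(x_1)\cdots A_k(x_k).$$
This map is multilinear, and $\Phi(J,\dots,J)=\bar A_1\cdots\bar A_k$. If $Z_i$ has at most $d_i$ nonzero entries per row, the sum contains at most $M\prod_id_i$ words.

Let $u$ be the uniform unit vector, and let $\hat A_i=\sum_a|a\rangle\langle a|\otimes A_i(a)$, which is a contraction. Then
$$\Phi=(\langle u|\otimes I)\,\hat A_1(Z_1\otimes I)\hat A_2\cdots(Z_{k-1}\otimes I)\hat A_k\,(|u\rangle\otimes I).$$
Consequently, in every dimension,
$$\|\Phi(Z_1,\dots,Z_{k-1})\|\le\prod_i\|Z_i\|. \tag{2}$$

### A.2 A sharp rule for short products

In the next lemma, each position may have its own alphabet.

**Lemma 2.** *Consider $k\ge1$ alphabets of size at most $m$. Let $\delta\in(0,1/2]$ and $\ell=k+\lceil\log_2(1/\delta)\rceil$. There is an explicit rule with error $\delta$ and size at most $m\delta^{-2}\ell^{O(k)}$.*

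*Proof.* Choose an admissible $M\in[2km,Ckm]$. At a position with $m_i$ letters, give each letter $\lfloor M/m_i\rfloor$ copies in $[M]$, and assign the zero operator to the remaining elements. This multiplies $\bar A_i$ by a known factor in $[1-\frac1{2k},1]$. The product of these factors is at least $1/2$. It therefore suffices to achieve error $\delta/2$ over $[M]$ and rescale.

Put $W_0=I$. For $r\ge1$, take $W_r$ from Lemma 1 with $\lambda=2^{-r}$. Let $\Delta_0=I$ and $\Delta_r=W_r-W_{r-1}$. Then
$$J=\sum_{r\ge0}\Delta_r,\qquad\|\Delta_r\|\le3\cdot2^{-r},$$
and $\Delta_r$ has at most $C4^r$ nonzero entries per row. The rule is
$$\sum_{r_1+\dots+r_{k-1}\le R}\Phi(\Delta_{r_1},\dots,\Delta_{r_{k-1}}),\qquad R=\lceil\log_2(1/\delta)\rceil+10k\lceil\log_2\ell\rceil .$$

At most $(t+1)^k$ index tuples have sum $t$. By multilinearity and (2), the error is at most
$$3^k\sum_{t>R}(t+1)^k2^{-t}\le2\cdot3^k(R+1)^k2^{-R}.$$
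Here we used $R\ge10k$, which makes the ratio of successive terms less than $2/3$.

Since $R+1\le11\ell^2$ and $\ell\ge2$, we have $4\cdot3^k(R+1)^k\le(132\ell^2)^k\le\ell^{10k}$. So the error is at most $\delta/2$. The size is at most $(R+1)^k\,M\,C^k4^R=m\delta^{-2}\ell^{O(k)}$. ∎

### A.3 A coarse rule for long products

The following is the generator of [12], analyzed as in [13].

**Lemma 3.** *For $k\ge2$ and $\lambda\in(0,1)$, there is an explicit multiset $\Sigma'$ of $m(2k/\lambda)^{O(\log k)}$ words in $\Sigma^k$ whose uniform average is a rule with error $\lambda$.*

*Proof.* First consider length two and error $\mu$. Choose an admissible $M\in[4m/\mu,Cm/\mu]$, and map $[M]$ to $\Sigma$ by reduction modulo $m$. Each of the two averages changes by at most $m/M\le\mu/4$. By (2), replacing $J$ with a matrix $W$ from Lemma 1 at accuracy $\mu/2$ adds at most $\mu/2$. The result is a uniform average over at most $Cm/\mu^3$ pairs.

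Now regard these pairs as a new alphabet and repeat. Each round doubles the length, multiplies the size by at most $C/\mu^3$, and turns an error $e$ into at most $2e+\mu$. After $\lceil\log_2k\rceil$ rounds the error is at most $2k\mu$. Take $\mu=\lambda/(2k)$ and put identities at the surplus positions. ∎

### A.4 The upper bound

Set $h=\lceil\sqrt\Lambda\rceil+1$ and $\lambda=2^{-h}/(2k+2)$, and take $\Sigma'$ from Lemma 3. Define upper triangular block matrices, indexed by $0\le i\le j\le k$, by
$$X_{ij}=\bar A_{i+1}\cdots\bar A_j,\qquad Y_{ij}=\frac1{|\Sigma'|}\sum_{x\in\Sigma'}A_{i+1}(x_{i+1})\cdots A_j(x_j).$$
Their diagonal blocks are $I$. Applying Lemma 3 with identities outside the interval gives $\|X_{ij}-Y_{ij}\|\le\lambda$. Thus $\|X-Y\|\le(k+1)\lambda$, and also $\|X\|\le k+1$.

Let $S$ have blocks $S_{j-1,j}=\bar A_j$ and zeros elsewhere, so that $X=(I-S)^{-1}$. Put
$$E=I-Y(I-S)=(X-Y)(I-S).$$
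Then $\|E\|\le2^{-h}$ and $X=Y+EX$. Iterating gives
$$\Bigl\|X-\sum_{t=0}^{h-1}E^tY\Bigr\|=\|E^hX\|\le(k+1)2^{-h^2}\le\delta/2 .$$

The blocks of $E$ are $E_{ij}=Y_{i,j-1}\bar A_j-Y_{ij}$ for $i<j$, and zero otherwise. Therefore the $(0,k)$ block of $\sum_{t<h}E^tY$ is a sum of at most $(2k)^h$ products with coefficients $\pm1$.

Each product has at most $2h$ factors. Each factor is a uniform average of contractions over $\Sigma$ or $\Sigma'$. The factors cover consecutive intervals that partition $\{1,\dots,k\}$, so choosing a letter for each factor determines a word of $\Sigma^k$.

Apply Lemma 2 to each product with error $\delta'=\delta/(2(2k)^h)$. The combined rule has error $\delta$. Since $\log(1/\delta')=O(\Lambda^{3/2})$, its size is at most
$$(2k)^h\cdot m\,e^{O((h+\log k)\log k)}\cdot(\delta')^{-2}\,\Lambda^{O(h)},$$
which is the stated bound. The words and weights do not depend on the operators. They are listed by following edges of the graphs in Lemma 1, which gives the running time.

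### A.5 The lower bound

Consider a rule with error $\delta\le1/8$ and size $N\le m^k/16$. For $a\in\Sigma$, let $w_a\in\mathbb R^{\Sigma^{k-1}}$ collect the weights of the words beginning with $a$. Let $n_a$ be its number of nonzero entries and $\sigma_a$ their sum. We use two tests.

First, take scalars $A_1(a)=\pm1$ and $A_i(a)=1$ for $i\ge2$. This gives $\sum_a|\sigma_a-1/m|\le\delta$.

Second, give each position $i\ge2$ a register with basis $\{0\}\cup\Sigma$, where $0\notin\Sigma$. Let $A_i(b)=|b\rangle\langle0|$ on that register. Let $A_1(a)=|0\cdots0\rangle\langle\zeta_a|$, where $\zeta_a$ is the unit vector along $w_a-m^{-k}\mathbf 1$. The all-zero matrix entry gives
$$\sum_a\|w_a-m^{-k}\mathbf 1\|_2\le\delta .$$

At most $m/4$ letters have $n_a>4N/m$. By the first test, at most $m/4$ letters have $\sigma_a<1/(2m)$. For every other letter, Cauchy–Schwarz on the support of $w_a$ gives
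$$\|w_a-m^{-k}\mathbf 1\|_2\ge\frac{\sigma_a-n_am^{-k}}{\sqrt{n_a}}\ge\frac1{4m}\sqrt{\frac m{4N}} .$$
Summing over at least $m/2$ letters yields $\delta\ge\frac1{16}\sqrt{m/N}$. ∎

## Appendix B: Proof of Theorem 3

**Ticks.** Put $\vartheta=1/(2L)$, and let $n_j$ be the least positive integer with $(1-\vartheta)^{n_j}\le1-p_j$. Since $e^{-2p_j}\le1-p_j$, we have $n_j\le1+2p_j/\vartheta$. Hence $T=\sum_jn_j$ satisfies $\vartheta T\le2s+\frac12$.

Split $\{1,\dots,T\}$ into consecutive intervals $[\alpha_j,\beta_j]$ containing $n_j$ integers each. Mark each positive integer independently with probability $\vartheta$, and let $\omega_j=1$ when interval $j$ contains a mark. The $\omega_j$ are independent, and their laws $\pi_j$ satisfy
$$\pi_j(0)\ge(1-\vartheta)(1-p_j),\qquad\pi_j(1)\ge\max\{p_j,\vartheta\}.$$
Thus
$$\tilde V_{j,0}=\frac{(1-\vartheta)(1-p_j)}{\pi_j(0)}V_{j,0},\qquad\tilde V_{j,1}=\frac{(1-\vartheta)p_j}{\pi_j(1)}V_{j,1}$$
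are contractions. Write $\tilde V_\omega=\tilde V_{1,\omega_1}\cdots\tilde V_{L,\omega_L}$. The target product equals $(1-\vartheta)^{-L}\,\mathbb E\tilde V_\omega$, and $(1-\vartheta)^{-L}\le2$. It suffices to approximate $\mathbb E\tilde V_\omega$ to error $\delta/2$.

**The clock.** The gaps between successive marks, starting from $0$, are independent geometric variables. Capping them at $T+1$ does not change the marks in $[1,T]$. Let $\mu$ be the law of a capped gap, and put
$$k=\bigl\lceil\log_2(4/\delta)+(2s+\tfrac12)\log_2e\bigr\rceil,\qquad K=k(T+1).$$
For $t<t'$, define
$$V(t,t')=\prod_{j:\ t<\alpha_j\le t'}\tilde V_{j,\mathbf 1[t'\le\beta_j]},$$
with factors in increasing order of $j$. On a clock with basis $|0\rangle,\dots,|K\rangle$, let
$$B(g)=\sum_{t=0}^{K-g}|t\rangle\langle t+g|\otimes V(t,t+g),\qquad|v\rangle=\sum_{t=T+1}^K|t\rangle .$$
Each $B(g)$ is a contraction, because it has at most one nonzero block in each block row and block column. Also $\|v\|\le\sqrt K$.

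Gate $j$ enters the product at the unique step that first reaches or passes $\alpha_j$. It takes value $1$ exactly when that step lands in $[\alpha_j,\beta_j]$. Therefore
$$\langle0|B(g_1)\cdots B(g_k)|v\rangle=\begin{cases}\tilde V_{\omega(g)},&g_1+\dots+g_k>T,\\0,&\text{otherwise},\end{cases} \tag{3}$$
where $\omega(g)$ is the path determined by the gaps.

The second case means that $[1,T]$ contains at least $k$ marks. Its probability is at most $2^{-k}(1+\vartheta)^T\le\delta/4$. With $\bar B=\sum_g\mu(g)B(g)$, we obtain
$$\bigl\|\langle0|\bar B^k|v\rangle-\mathbb E\tilde V_\omega\bigr\|\le\delta/4 .$$

**A uniform alphabet.** Represent each gap $g$ by $\lceil K\mu(g)\rceil$ letters, each carrying the contraction
$$\frac{K\mu(g)}{\lceil K\mu(g)\rceil}B(g).$$
There are $m\le K+T+1=K(1+1/k)$ letters. Their average $\bar A$ satisfies $\bar B^k=(m/K)^k\bar A^k$, where $(m/K)^k\le e$.

Apply Theorem 2 with error $\delta_1=\delta/(4e\sqrt K)$. After rescaling, the rule approximates $\langle0|\bar B^k|v\rangle$ to error $\delta/4$. By (3), each of its words contributes a known scalar times at most one path product, and this scalar does not depend on the $V_{j,b}$.

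Finally, $k=O(\Lambda)$, $K=O(L\Lambda^2)$ and $\log(k/\delta_1)=O(\Lambda)$. The number of paths is therefore at most
$$O(K^2/\delta^2)\,e^{O(\sqrt\Lambda\log\Lambda)}=(L/\delta)^2e^{O(\sqrt\Lambda\log\Lambda)} .$$
Converting a word to a weighted path takes $\mathrm{poly}(L,\Lambda)$ operations. ∎

## Appendix C: Proof of Theorem 1

**Inequality (1).** For $\varphi\in[0,\pi/4]$, concavity gives
$$\ln(1+\sin2\varphi)\ge\ln(1+\sin\varphi)\ge\tfrac23\varphi . \tag{4}$$
In particular $\xi\le\kappa$. Moreover,
$$(1+\sin\varphi)^2-(1+\sin2\varphi)=2\sin\varphi\,(1-\cos\varphi)+\sin^2\varphi\le2\varphi^2 .$$
By (4), it follows that $(1+\sin\varphi)^2\le(1+\sin2\varphi)e^{2\varphi^2}\le(1+\sin2\varphi)^{1+3\varphi}$. Multiplying over the gates proves (1).

**Part (a).** Take qubits $0,\dots,L$, with $P_j=Z_0Z_j$, $\theta_j=1/L$ and $O=X_0$. Then $\kappa\le(1+2/L)^L\le e^2$, and
$$O(\theta)=\sum_{S\subseteq[L]}\cos^{L-|S|}(1/L)\,\sin^{|S|}(1/L)\;X_0(-iZ_0)^{|S|}\prod_{j\in S}Z_j .$$
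The subsets $S$ are the paths, and they give distinct Pauli strings.

Suppose a truncation with error at most $\epsilon$ omits $\nu_t$ subsets of size $t$. Take the $\langle1|\cdot|0\rangle$ block of the omitted sum on qubit $0$, and evaluate it in a product state with all $\langle Z_j\rangle=x$. This shows that the polynomial
$$q(x)=\sum_tq_tx^t,\qquad q_t=(-i)^t\nu_t\cos^{L-t}(1/L)\sin^t(1/L),$$
has modulus at most $\epsilon$ on $[-1,1]$.

Fix an integer $d$ with $25\le d\le L$. Since $|q_t|\le1/t!$, the part of $q$ of degree at most $2d$ is bounded by $\epsilon+1/(2d)!$ on $[-1,1]$. By Bernstein's ellipse inequality, a polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit disc. Cauchy's estimate then gives
$$|q_d|\le6^d\bigl(\epsilon+1/(2d)!\bigr).$$

If $\nu_d\ge\frac12\binom Ld$, then
$$|q_d|\ge\tfrac12(L/d)^d\cdot\tfrac12\cdot(2L)^{-d}=\tfrac14(2d)^{-d}.$$
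For $d\ge25$ we have $1/(2d)!\le(e/2d)^{2d}\le\frac18(12d)^{-d}$. The two bounds on $|q_d|$ thus force $\epsilon\ge\frac18(12d)^{-d}$.

For $\epsilon=1/L$ and large $L$, this inequality fails for some $d=\Theta(\log L/\log\log L)$. The truncation must then keep more than $\frac12\binom Ld=L^{\Omega(d)}$ strings.

**Part (b).** Dilate each noise channel to a unitary acting on a fresh environment. Then $O(\theta)$ is the compression of $U^\dagger(O\otimes I)U$ to the initial state of the environments, and compression does not increase the norm.

Absorb the multiples of $\pi/2$ into the Clifford gates, and write
$$R_j(\varphi_j)=\gamma_j\bigl[(1-p_j)I+p_j(\mp iP_j)\bigr],\qquad\gamma_j=\cos\tfrac{\varphi_j}2+\bigl|\sin\tfrac{\varphi_j}2\bigr|,\qquad p_j=\frac{|\sin(\varphi_j/2)|}{\gamma_j}.$$
Here $\gamma_j^2=1+|\sin\varphi_j|$ and $p_j\le|\varphi_j|/2<1/2$.

Absorb $O$ and all fixed unitaries into neighboring factors. Then $U^\dagger(O\otimes I)U$ is $\xi$ times a product of $2L$ factors of the form in Theorem 3. By (4), its parameter $s$ is at most $\frac32\ln\xi$. Theorem 3 with $\delta=\epsilon/\xi$ gives $(L\xi/\epsilon)^{2+o(1)}$ paths and total error at most $\epsilon$.

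A path assigns two bits $b_j,b_j'$ to rotation $j$. Its compression is computed by propagating $O$ backward through the circuit:

- At rotation $j$, apply $Q\mapsto(\pm iP_j)^{b_j'}\,Q\,(\mp iP_j)^{b_j}$.
- At a Clifford gate or a noise channel, apply its adjoint map.

Every step sends a Pauli string to a scalar multiple of one Pauli string. Each path therefore yields one string in time $\mathrm{poly}(|\mathcal C|)$. Taking the Hermitian part makes the coefficients real and does not increase the error.

For derivatives, use the parameter-shift identity
$$\partial_jO(\theta)=\tfrac12\bigl[O(\theta+\tfrac\pi2e_j)-O(\theta-\tfrac\pi2e_j)\bigr].$$
These shifts leave $\xi$ unchanged. ∎

## Appendix D: Proofs for Section 3

**Corollary 1.** Increase each $r_j$ to at least $1/L$, which adds at most $1$ to $\|r\|_1$. With $\varphi=\theta-\theta^0$, write
$$R_j(\varphi_j)=V_{j,0}+\frac{r_j}2V_{j,1},\qquad V_{j,0}=\cos\tfrac{\varphi_j}2\,I,\qquad V_{j,1}=-\frac{2i}{r_j}\sin\tfrac{\varphi_j}2\,P_j .$$
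Both operators are contractions throughout the box, and their derivatives have norm at most $1/r_j\le L$. The probabilities $p_j=r_j/(2+r_j)$ do not depend on $\theta$.

The two-sided product has normalization $\gamma=\prod_j(1+r_j/2)^2\le e^{\|r\|_1}$ and parameter $s\le\|r\|_1$. Proceed as in Theorem 1(b) with $\delta=\epsilon e^{-\|r\|_1}/(2L)$, and let $\hat f$ be the real part of the resulting expectation. The value error is at most $\gamma\delta$.

The error operator in Theorem 3 is linear in each pair $(V_{j,0},V_{j,1})$, and $\theta_j$ occurs in two pairs. Differentiating either pair gives $L$ times a pair of contractions, to which the same list applies. Each gradient component therefore has error at most $2L\gamma\delta\le\epsilon$. ∎

**Corollary 2.** We have $|f|\le1$. Applying the parameter-shift identity twice bounds every Hessian entry by $1$, so $\nabla f$ is $L$-Lipschitz.

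At each step, use Theorem 1(b) to compute $g$ with $\|g-\nabla f\|_2\le\epsilon/4$. Stop if $\|g\|_2\le3\epsilon/4$. Otherwise move to $\theta-g/L$, which lowers $f$ by at least
$$\frac{\|g\|_2^2}{2L}-\frac{\epsilon\|g\|_2}{4L}\ge\frac{\|g\|_2^2}{6L}\ge\frac{3\epsilon^2}{32L}.$$
This can happen at most $22L/\epsilon^2$ times. ∎

**Corollary 3.** For $0\le\varphi\le\pi/4$, use the decomposition from [8],
$$R_j(\pm\varphi)=\bigl(\cos\tfrac\varphi2-\sin\tfrac\varphi2\bigr)I+\sqrt2\sin\tfrac\varphi2\;R_j(\pm\tfrac\pi2).$$
The second coefficient is at most the first, and the product over all gates of the coefficient sums is $\sqrt{\xi_c}$. Concavity, as in (4), gives $s=O(\sum_j|\varphi_j|)=O(\log\xi_c)$. Apply Theorem 3 to $U$ with $\delta=\epsilon/\sqrt{\xi_c}$. Every path product is a Clifford unitary. ∎

**Proposition 1.** Commute all Clifford gates, including those preparing the input, to the end of the circuit and absorb them into $O$. As in Appendix C,
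$$f=\xi\,\langle0^n|B_1\cdots B_{2L+1}|0^n\rangle,$$
where each $B_i$ is a convex combination of at most two Pauli matrices with phases. Each $B_i$ is therefore a contraction in both the $\ell_1$ and $\ell_\infty$ vector norms.

Apply the factors to $|0^n\rangle$ one at a time. After each, delete the entries of modulus below $\eta=\epsilon/((2L+1)\xi)$. The $\ell_1$ norm stays at most $1$, so at most $1/\eta$ entries survive. Each deletion adds at most $\eta$ to the $\ell_\infty$ error, so the final error in $f$ is at most $\epsilon$. Derivatives follow by parameter shifts. ∎
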